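# A Short Proof of the Restricted Isometry of the Columnwise Khatri-Rao Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Columnwise Khatri-Rao products serve as sensing matrices when a sparse vector is observed through second order statistics. Khanna and Murthy proved that, for two matrices with unit norm columns, the $k$th order restricted isometry constant ($k$-RIC) of the product is at most the square of the larger of their $k$-RICs. Their proof uses matrix square roots and forward and reverse matrix Kantorovich inequalities. We prove the theorem from the definitions, using two test vectors and one application of the Cauchy-Schwarz inequality. The resulting bound is the product of the two $k$-RICs, which is best possible. The same inequality gives one elementary proof of both of their probabilistic bounds for subgaussian matrices. Those bounds need a correction for small RICs, which we supply.

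**Index Terms:** Khatri-Rao product, restricted isometry property, Hadamard product, compressive sensing, subgaussian matrices.

## I. Introduction

Let $A=[a_1,\dots,a_n]$ and $B=[b_1,\dots,b_n]$ be real matrices with the same number of columns. Their columnwise Khatri-Rao product is
$$
A\odot B=[\,a_1\otimes b_1\ \ \cdots\ \ a_n\otimes b_n\,],
$$
where $a\otimes b$ lists all products of an entry of $a$ with an entry of $b$.

The $k$-RIC of a matrix $\Phi$ with $n$ columns [3] is the least $\delta_k(\Phi)\ge0$ such that
$$
\big|\,\|\Phi z\|^2-\|z\|^2\,\big|\le\delta_k(\Phi)\,\|z\|^2 \tag{1}
$$
for every $k$-sparse $z\in\mathbb R^n$, that is, every $z$ with at most $k$ nonzero entries. When $\delta_k(\Phi)<1$, the matrix has the restricted isometry property (RIP) of order $k$.

The main theorem of Khanna and Murthy [1, Theorem 1] states that if $A$ and $B$ are $m\times n$ matrices with unit norm columns and the RIP of order $k$, then
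$$
\delta_k(A\odot B)\le\max\{\delta_k(A),\delta_k(B)\}^2. \tag{2}
$$
This article gives an elementary proof of (2) and of its probabilistic counterparts.

### A. Applications Involving Khatri-Rao Matrices

The vector $(A\odot B)z$ lists the entries of $B\,\mathrm{diag}(z)A^T$. For example, if $x$ has uncorrelated entries with variances $z_i$, then $(A\odot A)z$ is the vectorized covariance matrix of $Ax$. A small RIC therefore allows a sparse variance profile to be recovered from covariance data [4]. Applications to graph signals and tensor models are described in [1].

### B. Related Work

The proof of (2) in [1] is the only earlier one we know. It writes the Gram matrix of $k$ columns of $A\odot B$ as the Hadamard product $G\circ H$ of the corresponding Gram matrices of $A$ and $B$. It then compares $G\circ H$ with $(G^{1/2}\circ H^{1/2})^2$, and $G^{1/2}\circ H^{1/2}$ with the identity. The upper and lower estimates need different Kantorovich inequalities, and the whole argument draws on nine propositions and two lemmas.

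Theorems 2 and 3 of [1] concern subgaussian factors, independent and equal respectively. They are proved separately from the Hanson-Wright inequality. The erratum [2] revised these two theorems and left (2) unchanged. Our references to [1] are to the corrected arXiv version.

Jokar and Mehrmann [5] showed that the full Kronecker product of normalized matrices has a $k$-RIC at least as large as that of either factor. Fengler and Jung [6] proved the RIP at much higher sparsity levels for the *centered* self Khatri-Rao product, which is a different matrix. Luo and Yang [7] obtained lower bounds for restricted eigenvalues of Hadamard products, which quantify the Kruskal rank inequality for $A\odot B$.

Both ingredients of our proof are classical. The first is the polarization argument by which Candès and Tao [3] derive restricted orthogonality from the RIP; see also [8, Lemma 2.1]. The second is the Cauchy-Schwarz argument behind Schur's norm inequality for Hadamard products [9], [10, Theorem 5.5.3]. That inequality is quoted in [1, Proposition 5], where it is applied to $G^{1/2}$ and $H^{1/2}$. Our observation is that the argument should be applied to the off-diagonal parts instead, because matrices with unit diagonal satisfy
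$$
G\circ H-I=(G-I)\circ(H-I).
$$
We carry out both arguments in full, so none of these results is assumed.

### C. Main Contributions

1. We prove (2) in the stronger form $\delta_k(A\odot B)\le\delta_k(A)\delta_k(B)$. The proof treats the upper and lower estimates together and uses no eigenvalues, matrix square roots or matrix inequalities.
2. We prove one probabilistic bound that covers independent, equal and arbitrarily dependent subgaussian factors. Markov's inequality replaces the Hanson-Wright inequality, and $k\log n$ improves to $k\log(en/k)$.
3. We show that Theorems 2 and 3 of [1] are false as printed for small target RICs. They omit a condition that occurs in their own proofs. With that condition restored, both follow from our bound.

Sections II and III state the results. Sections IV and V contain the entire deterministic proof, and Sections VI and VII contain the probabilistic one.

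*Notation:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $e_i$ for the standard basis vectors, and $[n]=\{1,\dots,n\}$. Throughout, $1\le k\le n$, and logarithms are natural.

## II. Deterministic $k$-RIC Bound

For a matrix $A$ with $n$ columns, put
$$
\rho_k(A)=\max_{\substack{S\subseteq[n],\ |S|=k\\ i\in S}}\Big(\sum_{j\in S\setminus\{i\}}\langle a_i,a_j\rangle^2\Big)^{1/2}. \tag{3}
$$
This is the $\ell_2$ form of cumulative coherence, also known as the 2-Babel function [11].

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m'\times n}$ have unit norm columns. Then*
$$
\delta_k(A\odot B)\le\rho_k(A)\,\rho_k(B)\le\delta_k(A)\,\delta_k(B). \tag{4}
$$
*In particular, (2) holds.*

*Proof.* See Section V. ∎

*Remark 1:* The bound is attained for every $k\ge2$ and all prescribed RICs $\alpha,\beta\in[0,1)$. Form $A$ from $I_n$ by replacing the second column with $\alpha e_1+\sqrt{1-\alpha^2}\,e_2$, and form $B$ in the same way with $\beta$. For $\Phi=A$, $B$ and $A\odot B$, the quantity $\|\Phi z\|^2-\|z\|^2$ equals $2\alpha z_1z_2$, $2\beta z_1z_2$ and $2\alpha\beta z_1z_2$, respectively. The three $k$-RICs are therefore $\alpha$, $\beta$ and $\alpha\beta$.

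*Remark 2:* Experiments in [1] suggest that the product can have the RIP when its factors do not. The first inequality in (4) can certify this. Let $m\ge2$ and $n=k=m+1$, and let the columns of $A$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^m$. They sum to zero, so $\delta_k(A)\ge1$. Their pairwise inner products are $-1/m$, so $\delta_k(A\odot A)\le\rho_k(A)^2=1/m$.

## III. Probabilistic $k$-RIC Bound

We use the same subgaussian norm as [1].

**Definition 1.** For a real random variable $X$, let $\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\mathbb E|X|^p)^{1/p}$. A random vector or matrix is *$\kappa$-subgaussian* if its entries are independent, with mean $0$, variance $1$ and $\psi_2$ norm at most $\kappa$. We set $\kappa_o=\max\{\kappa,1\}$ and $K=64\kappa_o^2$.

**Theorem 2.** *Let $n\ge2$ and $\delta,\varepsilon\in(0,1)$. Let $A$ and $B$ be $\kappa$-subgaussian $m\times n$ matrices with any joint distribution; in particular, $B=A$ is allowed.*

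*(a) If*
$$
m\ge\frac{8Kk\log(en/k)}{\delta}+\frac{128K^2\log(n/\varepsilon)}{\delta^2}, \tag{5}
$$
*then $\delta_k\big(\tfrac{A}{\sqrt m}\odot\tfrac{B}{\sqrt m}\big)\le\delta$ with probability at least $1-5\varepsilon$.*

*(b) Suppose only that (5) holds with $\delta$ in place of $\delta^2$. Then, with probability at least $1-5\varepsilon$, no column of $A$ or $B$ vanishes, and the matrices $\tilde A,\tilde B$ obtained by scaling each column to unit norm satisfy $\delta_k(\tilde A\odot\tilde B)\le\delta$.*

*Proof.* See Section VII. ∎

To compare with [1], take $\varepsilon=n^{-2(\gamma-1)}$ with $\gamma>1$. Then $\log(n/\varepsilon)\le2\gamma\log n$, and also $\log(en/k)\le3\log n$. For a suitable absolute constant $C$, the conclusion of (a) thus holds with probability at least $1-5n^{-2(\gamma-1)}$ whenever
$$
m\ge C\gamma\kappa_o^4\,\max\Big\{\frac k\delta,\ \frac1{\delta^2}\Big\}\log n. \tag{6}
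$$
This also holds trivially for $\gamma=1$. The failure probabilities in Theorems 2 and 3 of [1] are $10n^{-2(\gamma-1)}$ and $5n^{-2(\gamma-1)}$.

The proofs of those theorems arrive at both terms of the maximum in (6), but their statements keep only $k/\delta$. For $\delta\ge1/k$ this makes no difference, and we recover the statements as printed. For smaller $\delta$, the second term cannot in general be dropped.

**Proposition 3.** *Fix $n$, $k$ and $L>0$. Let $A$ be an $m\times n$ matrix of independent standard Gaussian entries, and let $B$ be either $A$ or an independent copy of $A$. Then*
$$
\lim_{m\to\infty}\mathbb P\Big(\delta_k\big(\tfrac{A}{\sqrt m}\odot\tfrac{B}{\sqrt m}\big)\le\frac Lm\Big)=0.
$$

*Proof.* See the Appendix. ∎

For $n\ge2$ and a large fixed $\gamma$, the printed statements would make this probability at least $1/2$ for some $L$ and all large $m$.

*Remark 3:* By Theorem 2(b), the rate $O(k\log n/m)$ asserted in [1] is correct once the columns are normalized exactly. For entries equal to $\pm1$ the two normalizations coincide, so the printed statements then hold for every $\delta\in(0,1)$.

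## IV. Preliminaries for the Deterministic $k$-RIC Bound

Only one fact is needed. It is a special case of the polarization bound of [3], [8].

**Lemma 1.** *Every real matrix $A$ satisfies $\rho_k(A)\le\delta_k(A)$.*

*Proof.* Let $S$ and $i$ attain the maximum $r=\rho_k(A)$ in (3), and put $x=\sum_{j\in S\setminus\{i\}}\langle a_i,a_j\rangle e_j$. Then $\langle Ax,a_i\rangle=r^2$. The two vectors $x\pm re_i$ are $k$-sparse and have squared norm $2r^2$. By (1),
$$
4r^3=\|A(x+re_i)\|^2-\|A(x-re_i)\|^2\le4r^2\,\delta_k(A).
$$
Hence $r\le\delta_k(A)$. ∎

## V. Proof of the Deterministic $k$-RIC Bound (Theorem 1)

Let $z$ be supported in a set $S$ of size $k$, and let $i$ and $j$ range over $S$. Multiplying out gives $\langle a_i\otimes b_i,a_j\otimes b_j\rangle=\langle a_i,a_j\rangle\langle b_i,b_j\rangle$. By the Cauchy-Schwarz inequality over ordered pairs $(i,j)$,
$$
\begin{aligned}
\Big|\,\|(A\odot B)z\|^2-\sum_i z_i^2\|a_i\|^2\|b_i\|^2\Big|
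&=\Big|\sum_{i\ne j}z_i\langle a_i,a_j\rangle\cdot z_j\langle b_i,b_j\rangle\Big|\\
&\le\Big(\sum_i z_i^2\sum_{j\ne i}\langle a_i,a_j\rangle^2\Big)^{1/2}\Big(\sum_j z_j^2\sum_{i\ne j}\langle b_i,b_j\rangle^2\Big)^{1/2}\\
&\le\rho_k(A)\,\rho_k(B)\,\|z\|^2.
\end{aligned}\tag{7}
$$
For unit norm columns, the sum subtracted on the left is $\|z\|^2$. This proves the first inequality in (4), and Lemma 1 gives the second. ∎

## VI. Preliminaries for the Probabilistic $k$-RIC Bound

### A. Columns of Arbitrary Norm

The derivation of (7) did not use the normalization of the columns. For any two real matrices with $n$ columns, the triangle inequality therefore gives
$$
\delta_k(A\odot B)\le\max_i\big|\,\|a_i\|^2\|b_i\|^2-1\big|+\rho_k(A)\,\rho_k(B). \tag{8}
$$

### B. Two Estimates for a Subgaussian Vector

The next lemma and its proof are textbook material; see [12] and [13, Chapter 2]. We include the proof to fix the constants.

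**Lemma 2.** *Let $a\in\mathbb R^m$ be $\kappa$-subgaussian. For every fixed unit vector $u$ and every $t\in(0,1]$,*
$$
\mathbb E\,e^{\langle u,a\rangle^2/K}\le\sqrt2, \tag{9}
$$
$$
\mathbb P\big(\big|\,\|a\|^2-m\big|>tm\big)\le2e^{-mt^2/(8K^2)}. \tag{10}
$$

*Proof.* Let $X$ be an entry of $a$, and let $X'$ be an independent copy of $X$. The odd moments of $X-X'$ vanish, and $\mathbb E(X-X')^{2q}\le(8\kappa_o^2q)^q$ for integers $q\ge1$. Jensen's inequality and $(2q)!\ge q^q\,q!$ give, for all real $s$,
$$
\mathbb Ee^{sX}\le\mathbb Ee^{s(X-X')}\le\sum_{q\ge0}\frac{(8\kappa_o^2s^2)^q}{q!}=e^{Ks^2/8}.
$$
By independence, $Y=\langle u,a\rangle$ also satisfies $\mathbb Ee^{sY}\le e^{Ks^2/8}$. With $g$ an independent standard Gaussian variable,
$$
\mathbb Ee^{Y^2/K}=\mathbb Ee^{\sqrt{2/K}\,gY}\le\mathbb Ee^{g^2/4}=\sqrt2,
$$
which is (9).

Next, $W=X^2-1$ has mean zero. Taking $u$ to be a basis vector in (9) gives $\mathbb Ee^{|W|/K}\le\sqrt2\,e^{1/K}\le2$. For $|s|\le1/K$, the exponential series yields
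$$
\mathbb Ee^{sW}\le1+K^2s^2\,\mathbb Ee^{|W|/K}\le e^{2K^2s^2}.
$$
By independence and Markov's inequality, each of the two tails in (10) is at most $e^{m(2K^2s^2-st)}$ for $0<s\le1/K$. Take $s=t/(4K^2)$. ∎

## VII. Proof of the Probabilistic $k$-RIC Bound (Theorem 2)

Put $t=\delta/4$ in case (a) and $t=1/4$ in case (b). In either case the hypothesis on $m$ implies
$$
\frac{mt^2}{8K^2}\ge\log\frac n\varepsilon,\qquad \frac{\delta m}{4K}\ge2k\log\frac{en}k+\log\frac n\varepsilon. \tag{11}
$$
Let $u_i=a_i/\|a_i\|$, with $u_i=e_1$ if $a_i=0$. Consider the two properties
$$
\big|\,\|a_i\|^2-m\big|\le tm\quad\text{for all } i\in[n], \tag{12}
$$
$$
\sum_{j\in S\setminus\{i\}}\langle u_i,a_j\rangle^2\le\frac{\delta m}4\quad\text{whenever } |S|=k,\ i\in S. \tag{13}
$$

By (10), (11) and a union bound, (12) fails with probability at most $2\varepsilon$.

For (13), fix $S$ and $i$ and condition on $a_i$. The $k-1$ summands are then independent, and (9) applies to each. By Markov's inequality, their sum exceeds $\delta m/4$ with probability at most $2^{k/2}e^{-\delta m/(4K)}$. Both $\binom nk$ and $k2^{k/2}$ are at most $(en/k)^k$, the latter because $k2^{k/2}\le e^k$. By (11), property (13) thus fails with probability at most
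$$
k\binom nk2^{k/2}e^{-\delta m/(4K)}\le\Big(\frac{en}k\Big)^{2k}e^{-\delta m/(4K)}\le\frac\varepsilon n\le\frac\varepsilon2.
$$

The same estimates hold for $B$. Whatever the joint distribution, both matrices satisfy (12) and (13) with probability at least $1-5\varepsilon$. Assume that they do.

*Case (a).* Since $\langle a_i,a_j\rangle^2=\|a_i\|^2\langle u_i,a_j\rangle^2$, we have $\rho_k(A/\sqrt m)^2\le(1+t)\delta/4$, and likewise for $B$. Now (8) and (12) give
$$
\delta_k\Big(\frac A{\sqrt m}\odot\frac B{\sqrt m}\Big)\le(2t+t^2)+\frac{(1+t)\delta}4\le\frac{9\delta}{16}+\frac{5\delta}{16}<\delta.
$$

*Case (b).* By (12), $\|a_j\|^2\ge3m/4$ for every $j$. Since $\langle u_i,u_j\rangle^2=\langle u_i,a_j\rangle^2/\|a_j\|^2$, property (13) gives $\rho_k(\tilde A)^2\le\delta/3$, and likewise for $\tilde B$. Theorem 1 yields $\delta_k(\tilde A\odot\tilde B)\le\delta/3$. ∎

## VIII. Conclusions

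Each inner product between two columns of $A\odot B$ is the product of the corresponding inner products in $A$ and $B$. Once the diagonal terms are set aside, the Cauchy-Schwarz inequality separates the two factors and gives the sharp bound $\delta_k(A)\delta_k(B)$. For random factors the same separation makes their joint distribution irrelevant. The diagonal terms account for the additional $1/\delta^2$ requirement when the columns are normalized only on average.

## Appendix

### Proof of Proposition 3

Let $U=\|a_1\|^2/m$ and $V=\|b_1\|^2/m$. Taking $z=e_1$ in (1) shows that the $k$-RIC in question is at least $|UV-1|$. Write
$$
\sqrt m\,(UV-1)=V\sqrt m\,(U-1)+\sqrt m\,(V-1).
$$
Here $V\to1$ in probability. By the central limit theorem and Slutsky's theorem, the right side converges in distribution to $\mathcal N(0,4)$ when $B$ is independent of $A$, and to $\mathcal N(0,8)$ when $B=A$. Neither limit has an atom at zero, so $\mathbb P\big(\sqrt m\,|UV-1|\le L/\sqrt m\big)\to0$. ∎

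## References

[1] S. Khanna and C. R. Murthy, "On the restricted isometry of the columnwise Khatri-Rao product," *IEEE Trans. Signal Process.*, vol. 66, no. 5, pp. 1170–1183, 2018. Corrected version: arXiv:1709.05789.

[2] S. Khanna and C. R. Murthy, "Corrections to 'On the restricted isometry of the columnwise Khatri-Rao product'," *IEEE Trans. Signal Process.*, vol. 67, no. 9, pp. 2387–2388, 2019.

[3] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[4] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, no. 3, pp. 711–726, 2015.

[5] S. Jokar and V. Mehrmann, "Sparse representation of solutions of Kronecker product systems," arXiv:0902.4587, 2009.

[6] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri-Rao products," arXiv:1905.09245, 2019.

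[7] S. Luo and Z. Yang, "A symmetric eigenvalue lower bound for Hadamard products," arXiv:2611.30893, 2026.

[8] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Acad. Sci. Paris, Ser. I*, vol. 346, pp. 589–592, 2008.

[9] I. Schur, "Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen," *J. Reine Angew. Math.*, vol. 140, pp. 1–28, 1911.

[10] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[11] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, pp. 655–687, 2008.

[12] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[13] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.
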